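# Projected Stochastic Gradient Langevin Algorithms on Non-Convex Sets with Corners: Convergence and a Lipschitz Trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected Langevin algorithms enforce a constraint by moving each noisy gradient step to the nearest feasible point. Existing guarantees require the constraint set to be convex or to satisfy an exterior sphere condition, which excludes every reentrant corner. We prove convergence without this condition, for non-convex losses with IID data. The result covers all $C^1$ domains and all Lipschitz domains that are semialgebraic or locally bounded by a difference of convex functions. In the last two cases, the $1$-Wasserstein error after $T$ steps is $O(T^{-\gamma})$ for some $\gamma>1/4$. We also show that a Lipschitz boundary alone is not enough. In every dimension $n\ge3$ there is a Lipschitz domain on which, for every loss and every temperature, all of the algorithm's stationary mass moves to the boundary as the step size tends to zero.

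## 1 Introduction

Adding Gaussian noise to stochastic gradient descent produces an approximate sampler for a Gibbs distribution. This underlies methods for Bayesian inference (Welling and Teh, 2011) and non-convex learning (Raginsky et al., 2017). The simplest way to add a constraint is to project after each step. The projected algorithm can be run on any closed set, and the Gibbs distribution makes sense on any bounded domain. This paper asks when the former approximates the latter.

**Related Work.** Bubeck et al. (2018) treated convex losses on convex bodies. Lamperski (2021) allowed non-convex losses and IID data, and obtained a $1$-Wasserstein error of $O(T^{-1/4}(\log T)^{1/2})$. That paper suggested that convexity of the constraint set could be relaxed. Zheng and Lamperski (2022) obtained $O(T^{-1/2}\log T)$ for convex polyhedra.

Non-convex sets with smooth boundaries were studied through Neumann problems by Leimkuhler et al. (2023) and Sato et al. (2022), for schemes that reflect overshoots. The closest work is that of Ni et al. (2026). They analyze the projected algorithm for $C^5$ boundaries and losses, and prove a finite-horizon $1$-Wasserstein error of order $\sqrt\eta\log(1/\eta)$ in the step size $\eta$. The pathwise theory of projection schemes (Słomiński, 2001) builds on Lions and Sznitman (1984) and Saisho (1987), who assume a uniform exterior sphere condition. None of these results applies to an L-shaped region.

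Reflected Brownian motion exists on every Lipschitz domain (Bass and Hsu, 1991), although its Skorokhod equation is delicate there. Bass et al. (2005) give planar uniqueness results for that equation and three-dimensional counterexamples. Reversible lattice walks converge to the right limit on all Lipschitz domains (Burdzy and Chen, 2008; Chen and Li, 2026). The projected chain is not reversible, so those arguments do not apply.

**Contributions.** We prove convergence whenever the boundary normal changes quickly only near a set of codimension two. For semialgebraic Lipschitz sets, the exponent exceeds the value $1/4$ that Lamperski (2021) obtained for convex bodies. The main steps show that the chain leaves the boundary at the diffusive rate and that its stationary law does not accumulate there. We then construct a Lipschitz domain on which the algorithm fails for all small step sizes. The construction shows that projection can act as a flashing ratchet (Ajdari and Prost, 1992). It uses this effect to reproduce the trapping found by Varadhan and Williams (1985) for oblique reflection in a wedge.

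## 2 Setup

### 2.1 Notation and Terminology

Throughout, $K$ is the closure of a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$, with $n\ge2$. Thus each boundary point has a *chart*: a neighborhood in which, after a rotation, $K=\{(x',x_n):x_n\ge\varphi(x')\}$ for a Lipschitz function $\varphi$.

The distance to $\partial K$ is $\delta(x)$, surface measure is $\sigma$, and the inward unit normal is $\nu$. The norm of $L^p(\sigma)$ is $\|\cdot\|_p$, and $q'$ is the exponent conjugate to $q$. We write $\operatorname{avg}$ for a Lebesgue average, $\mathcal L(X)$ for a law, and $W_1$ for the $1$-Wasserstein distance. Positive constants $c,C$ may depend on $K$, the loss and the temperature, but never on the step size.

### 2.2 The Projected Stochastic Gradient Langevin Algorithm

Let $\omega_k$ be IID data and $w_k$ be IID standard Gaussian vectors, independent of each other and of $X_0\in K$. The algorithm is
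$$
X_{k+1}=\Pi_K(X_k+\xi_k),\qquad \xi_k=-\eta\nabla_xf(X_k,\omega_k)+\sqrt{2\eta/\beta}\,w_k .
$$
Here $\Pi_K$ selects a nearest point of $K$. This point is unique almost everywhere, so the selection does not matter.

We assume that the mean loss $\bar f=\mathbb Ef(\cdot,\omega_0)$ has a Lipschitz gradient. We also assume that $\nabla_xf(x,\omega_0)-\nabla\bar f(x)$ is centered and sub-Gaussian, uniformly in $x$. The target is
$$
\pi(dx)\propto e^{-\beta\bar f(x)}\mathbf 1_K(x)\,dx .
$$
Each transition dominates a fixed multiple of Lebesgue measure on $K$, so the chain has a unique stationary law $\pi_\eta$.

### 2.3 Tame Constraint Sets

Let $\theta(z,t)$ be the essential oscillation of $\nu$ on $\partial K\cap B(z,t)$. We call $K$ **tame** if for each $\lambda\in(0,1]$ there is a constant $C_\lambda$ such that
$$
\sigma\{y\in\partial K\cap B(z,r):\theta(y,t)>\lambda\}\le C_\lambda\,t\,r^{n-2}
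\qquad(z\in\partial K,\ 0<t\le r\le1). \tag{1}
$$
We call $K$ **$b$-tame** if (1) holds with $C_\lambda=C\lambda^{-b}$. No restriction is placed on the Lipschitz constant or on the angles of corners.

### 2.4 Results from Elliptic Theory

We say that $u$ is a *Neumann solution* of $\Delta u=F$ in an open set $U\subset\mathbb R^n$ if it is locally $H^1$ up to $\partial K\cap U$ and $\int_\Omega\nabla u\cdot\nabla\zeta=-\int_\Omega F\zeta$ for all $\zeta\in C_c^\infty(U)$. We use three classical results.

**(E1)** The flattening map $x\mapsto(x',x_n-\varphi(x'))$, followed by even reflection, turns a Neumann solution into a solution of a uniformly elliptic equation in divergence form. Hence the Hölder, Harnack and local boundedness estimates hold up to $\partial K$ (Gilbarg and Trudinger, 1998, Chapter 8). In particular, for bounded Neumann data $g$,
$$
\operatorname*{osc}_{K\cap B(z,t)}u\le Ct\Big(\operatorname*{avg}_{\Omega\cap B(z,Ct)}|\nabla u|+\sup|g|+t\sup|F|\Big), \tag{2}
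$$
with suprema over $B(z,Ct)$. A bounded first-order term may be added to $\Delta$.

**(E2)** Let $\mathcal Nv(z)=\sup\{|v(y)|:y\in\Omega,\ |y-z|\le10\delta(y)\}$. There is $p_*\in(2,\infty]$ with the following property for all $1<p<p_*$. If $h\in H^1(\Omega)$ is harmonic with Neumann data $g\in L^p\cap L^2$, then $\|\mathcal N\nabla h\|_p\le C_p\|g\|_p$, and $\nabla h$ has nontangential limits satisfying $\nu\cdot\nabla h=g$. See Jerison and Kenig (1981), Verchota (1984), Dahlberg and Kenig (1987), and Mitrea (1997). For $C^1$ domains one can take $p_*=\infty$ (Fabes et al., 1978).

**(E3)** Let $\Gamma$ be the fundamental solution normalized by $\nabla\Gamma(w)=w/|w|^n$. On a graph with Lipschitz constant at most $1$, the kernels $\nabla\Gamma(x-y+te_n)$, $t>0$, define operators on $L^2$ with norms bounded in terms of $n$ (Coifman et al., 1982; Verchota, 1984).

## 3 Main Results

### 3.1 Convergence and Failure of the Law of the Iterates

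The first result is proved in Subsection 3.4.

**Theorem 1.** *Let $K$ be tame. There are $a,C,\eta_0>0$ and a function $\varepsilon(\eta)$, tending to $0$ as $\eta\to0$, such that for all $\eta\le\eta_0$, all initial laws and all $k\ge0$,*
$$
W_1(\mathcal L(X_k),\pi)\le Ce^{-a\eta k}+\varepsilon(\eta).
$$
*If $K$ is $b$-tame, then $\varepsilon(\eta)\le C_\gamma\eta^\gamma$ for every*
$$
0<\gamma<\tfrac12\min\{1/b,\ 1-1/p_*\}. \tag{3}
$$
*In that case, $\eta=\frac{\log T}{aT}$ gives $W_1(\mathcal L(X_T),\pi)=O(T^{-\gamma})$ for every such $\gamma$. When $b=1$, this range includes exponents greater than $1/4$.*

The following examples are verified in Appendix B.

**Proposition 2.** *Every $C^1$ domain is tame, and every $C^{1,\alpha}$ domain is $(1/\alpha)$-tame. A Lipschitz domain is $1$-tame if it is semialgebraic, or if its chart functions are differences of convex functions.*

Thus Theorem 1 covers Lipschitz polyhedra, Lipschitz sets defined by polynomial inequalities, and convex bodies with finitely many disjoint interior convex obstacles. For $C^{1,1}$ domains it gives every exponent below $1/2$.

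The second result shows that tameness cannot simply be dropped. It is proved in Section 7.

**Theorem 3.** *For each $n\ge3$ there is a Lipschitz constraint set $K\subset\mathbb R^n$, containing the unit ball, with the following property. Fix any loss as in Subsection 2.2, any $\beta>0$ and any compact $Z\subset\Omega$. There are $C,\eta_0>0$ such that for all $\eta\le\eta_0$, all initial laws and all $T\ge1$,*
$$
\frac1T\sum_{k<T}\mathbb P(X_k\in Z)\le C\log^C(1/\eta)\Big(\sqrt\eta+\frac1{\eta T}\Big).
$$
*Consequently $\pi_\eta(Z)\to0$, and $\liminf_{\eta\to0}W_1(\pi_\eta,\pi)\ge\int\delta\,d\pi>0$.*

### 3.2 Application to Optimization and Learning

**Corollary 4.** *Let $K$ be tame and $\beta\ge1$. There is $C_1$, independent of $\beta$, such that for small $\eta$,*
$$
\mathbb E\bar f(X_k)\le\min_K\bar f+\frac{n\log(C_1\beta)}\beta+C\big(e^{-a\eta k}+\varepsilon(\eta)\big).
$$
*On the set of Theorem 3, the loss $\bar f(x)=|x|^2$ has minimum $0$, yet $\liminf_{\eta\to0}\int\bar f\,d\pi_\eta\ge1$ for every $\beta$.*

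*Proof.* Normalize $\min_K\bar f=0$. As in Lamperski (2021), non-negativity of relative entropy gives $\beta\int\bar f\,d\pi\le\log(|K|/\int_Ke^{-\beta\bar f})$. The points of $K$ within $1/\beta$ of a minimizer have volume at least $c\beta^{-n}$, so $\int_Ke^{-\beta\bar f}\ge c\beta^{-n}$. Now apply Theorems 1 and 3. ∎

### 3.3 The Auxiliary Bounds Used for the Main Result

Replacing $(f,\eta)$ by $(\beta f,\eta/\beta)$, we assume from now on that $\beta=1$. We also assume that $\eta$ is small, and put
$$
s=\sqrt\eta,\qquad R=s\log(1/s).
$$

The *push* $J_k=X_{k+1}-X_k-\xi_k$ satisfies $|J_k|\le|\xi_k|$. If $X_{k+1}$ lies in a chart, then
$$
J_k\in\{h(-g,1):h\ge0,\ g\in G\}, \tag{4}
$$
where $G$ is the closed convex hull of the essential range of $\nabla\varphi$ on any neighborhood of $X'_{k+1}$. Indeed, each direction $d$ with $d_n>\max_{g\in G}g\cdot d'$ points into $K$ at $X_{k+1}$. The nearest-point property gives $J_k\cdot d\ge0$, and (4) follows by duality.

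The next lemma does not use tameness. It is proved in Appendix A.

**Lemma 5.** *(a) There is $r_0>0$ such that the exit time $\tau$ from any ball of radius $r\in[s,r_0]$ satisfies, from every starting point,*
$$
\mathbb E\Big[\Big(\frac{\eta\tau}{r^2}+\frac1r\sum_{k<\tau}|J_k|+\frac1r\max_{k\le\tau}|X_k-X_0|\Big)^2\Big]\le C.
$$
*(b) Let $\mathbb P^0$ be the law of the chain with $f=0$. Every event $A$ determined by $X_0,\dots,X_k$ satisfies $\mathbb P^0_x(A)^2\le e^{C\eta k}\,\mathbb P_x(A)$.*

For a stopping time $\tau$, define the error in Dynkin's formula by
$$
D_x(u,F,\tau)=\mathbb E_x\Big[u(X_\tau)-u(x)-\eta\sum_{k<\tau}F(X_k)\Big].
$$
Call $(u,F)$ an *$r$-pair in $U$* if:

- $|u|\le1$ on $K$, and $u$ is a Neumann solution of $\Delta u=F$ in $U$;
- $|F|\le r^{-2}$ and $\operatorname{Lip}F\le r^{-3}$ on $K\cap U$.

In the following four lemmas, $K$ is tame. The first two are proved in Section 5, using Section 4. The last two are proved in Section 6.

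**Lemma 6.** *There is $c>0$ such that for each $\epsilon>0$ there is $A$ with the following property. Let $As\le r\le1/A$ and $\delta(x)\le r$, and let $\tau$ be the exit time from $B(x,r)$. Then $\mathbb E_x[\eta\tau]\ge cr^2$, and $|D_x(u,F,\tau)|\le\epsilon$ for every $r$-pair in $B(x,3r)$.*

**Lemma 7.** *There is $a>0$ such that $\|\mathcal L(X_k)-\pi_\eta\|_{TV}\le Ce^{-a\eta k}$.*

**Lemma 8.** *For $z\in\partial K$, let $\varrho_t(z)=t^{-n}\pi_\eta(B(z,t))$. For each $q\in(1,\infty)$ and all sufficiently small $\eta$, we have $\sup_{t\ge R}\|\varrho_t\|_q\le C_q$.*

**Lemma 9.** *We have $W_1(\pi_\eta,\pi)\to0$. If $K$ is $b$-tame, then $W_1(\pi_\eta,\pi)\le C_\kappa R^\kappa$ for every $0<\kappa<\min\{1/b,1-1/p_*\}$.*

### 3.4 Proof of Theorem 1

Set $\varepsilon(\eta)=W_1(\pi_\eta,\pi)$. Since $K$ is bounded, Lemma 7 and the triangle inequality give the first bound, and Lemma 9 gives $\varepsilon(\eta)\to0$. For $\gamma$ as in (3), apply Lemma 9 with $\kappa>2\gamma$. The strict inequality absorbs all logarithmic factors. ∎

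## 4 Blow-Up Limits Near the Boundary

We first prove a version of Lemma 6 for starting points that are not too close to the boundary.

**Proposition 10.** *Let $K$ be tame and $\epsilon>0$. There is $A$ such that the following holds when $As\le r\le1/A$ and $\epsilon r\le\delta(x)\le r$. Let $(u,F)$ be an $r$-pair in an open set $U\subset B(x,r)$. Let $\tau$ be a stopping time with $B(X_k,\epsilon r)\subset U$ for all $k<\tau$. Then $|D_x(u,F,\tau)|\le\epsilon$.*

*Proof.* Suppose not, and take counterexamples with $A=j\to\infty$. We pass to subsequences freely, so we may assume that they all lie in one chart.

Translate $x$ to $0$ and dilate by $1/r$. The rescaled chart functions $\varphi_j$ converge locally uniformly to a Lipschitz function $\varphi$. Let $K_\infty$ be its epigraph, which contains $B(0,\epsilon)$. The rescaled sets $\{y:B(y,\epsilon)\subset U\}$ converge to a compact set $Z$. By (E1) and Caccioppoli's inequality, the pairs converge near $Z$, uniformly in flattened coordinates. Their limit is a continuous Neumann solution of $\Delta u=F$ for $K_\infty$, with $F$ Lipschitz.

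**Step 1: the limiting normals.** For each rational ball $B\subset\mathbb R^{n-1}$, the closed convex hulls of the essential ranges of $\nabla\varphi_j$ on $B$ converge to a set $G(B)$. Put
$$
G(y')=\bigcap_{B\ni y'}G(B),\qquad S_\lambda=\{y':|y'|\le1,\ \operatorname{diam}G(y')\ge\lambda\}.
$$
The sets $S_\lambda$ are compact. Weak convergence of the gradients gives $\nabla\varphi(y')\in G(y')$ almost everywhere.

Take $m$ points of $S_\lambda$ that are $2t$-separated. For large $j$, the oscillation of $\nabla\varphi_j$ is at least $\lambda/2$ on the ball of radius $t$ about each of them. In the original units, $\theta(\cdot,Ctr)>c\lambda$ above these disjoint balls. Hence (1) gives $m\le C(\lambda)t^{2-n}$.

So $S_\lambda$ has finite $(n-2)$-dimensional Hausdorff measure for every $\lambda$. In particular, $G(y')=\{\nabla\varphi(y')\}$ outside a Lebesgue null set.

**Step 2: the limiting process.** We do not yet know that the chain cannot slide along the boundary arbitrarily fast. We therefore change time, as in Kurtz (1991). In the original units, set
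$$
V_k=\frac{\eta k}{r^2}+\frac1r\sum_{i<k}|J_i|,\qquad k(v)=\tau\wedge\min\{k:V_k\ge v\},
$$
$$
\Theta^j_v=\frac{\eta k(v)}{r^2},\qquad P^j_v=\frac1r\sum_{i<k(v)}J_i,\qquad M^j_v=\frac{\sqrt{2\eta}}r\sum_{i<k(v)}w_i .
$$
Lemma 5 gives $\mathbb EV_\tau^2\le C$ and $\mathbb E\max_{k<\tau}|\xi_k/r|^4\le Cs^2/r^2\to0$. It also shows that the rescaled gradient steps have total expected length $O(r)$.

Thus $\Theta^j$ and $P^j$ are asymptotically $1$-Lipschitz, and $M^j$ is a Brownian motion evaluated at $2\Theta^j$. The triple converges in law to a continuous process $(\Theta,P,M)$. By uniform integrability, $M$ is a martingale in the filtration of the triple, with $\langle M\rangle=2\Theta I$.

The process $Y=M+P$ starts at $0$ and stays in $K_\infty\cap Z$. By (4),
$$
dP=(-g,1)\,d\ell,\qquad g\in G(Y'),
$$
where $\ell$ increases only when $Y\in\partial K_\infty$. It suffices to show that
$$
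N_v=u(Y_v)-\int_0^vF(Y)\,d\Theta
$$
is a martingale. Then $D_x(u,F,k(v))\to0$ for each $v$. The part of the error after $k(v)$ is $O(1/v)$ because $\mathbb EV_\tau^2\le C$, so we obtain a contradiction.

**Step 3: nearly flat boundary points.** Fix a small $\lambda$, depending only on $n$. Let $S$ be the part of $\partial K_\infty$ above $S_\lambda$, and let $z\in(\partial K_\infty\cap Z)\setminus S$. Choose a small ball $B$ about $z$, rotate, and redefine $\varphi,g,\ell$ accordingly. In $2B$, both $\operatorname{Lip}\varphi$ and $|g|$ are then at most $C\lambda$. In this step, unmarked constants depend only on $n$.

Let $v_0\le v_1$ be bounded stopping times such that $Y$ stays in $\bar B$ on $[v_0,v_1]$ whenever $v_0<v_1$. We claim that
$$
\mathbb E[N_{v_1}-N_{v_0}]=0. \tag{5}
$$

Assume first that $Y_{v_0}$ is at distance at least $\epsilon'>0$ from the boundary on the event $\{v_0<v_1\}$. Define
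$$
\mu(E)=\mathbb E\int_{v_0}^{v_1}\mathbf 1_E(Y)\,d\ell,\qquad U_t(x)=\int\Gamma(x-y+te_n)\,d\mu(y).
$$
For small $t$, the function $U_t$ is harmonic near $K_\infty\cap\bar B$. Uniformly in $t$, it is bounded above there and bounded below at $Y_{v_0}$. Itô's formula gives
$$
\int\big(\partial_nU_t-C\lambda|\nabla U_t|\big)\,d\mu\le C', \tag{6}
$$
with $C'$ independent of $t$.

Project $\mu$ to $\mathbb R^{n-1}$ and average it over a grid of cubes of side $t$. Call the resulting density $\mu_t$. Since $\partial_n\Gamma$ is odd,
$$
\int\partial_nU_t\,d\mu=\frac12\iint\big[\partial_n\Gamma(w+te_n)-\partial_n\Gamma(w-te_n)\big]\,d\mu(x)\,d\mu(y),\qquad w=x-y.
$$
Here $|w_n|\le C\lambda|w|$, and the bracket is at least $ct(t+|w|)^{-n}$. When $t/|w|$ is below a small dimensional constant, this holds because $\partial_n^2\Gamma\ge c|w|^{-n}$ on the intervening segment. Otherwise $t\ge2|w_n|$, and each of the two terms is positive and of the required size. Therefore
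$$
\int\partial_nU_t\,d\mu\ge c\|\mu_t\|_{L^2}^2 .
$$

Moving $x$ and $y$ along the graph within their cubes changes $\nabla\Gamma(x-y+te_n)$ by at most $Ct(t+|x-y|)^{-n}$. This error kernel is bounded on $L^2(\mathbb R^{n-1})$. So (E3) gives $\int|\nabla U_t|\,d\mu\le C\|\mu_t\|_{L^2}^2$.

For small $\lambda$, (6) now bounds $\|\mu_t\|_{L^2}$ uniformly in $t$. Thus $\mu$ has a density in $L^2(\sigma)$. By Step 1, $dP$ is almost surely parallel to $\nu(Y)$ on $[v_0,v_1]$.

We also have $\nu\cdot\nabla u(\cdot+te_n)\to0$ in $L^2(\partial K_\infty\cap\bar B)$. To see this, multiply $u$ by a cutoff and work in a bounded Lipschitz subdomain. Subtract the Newtonian potential of the Laplacian of the product, which lies in $H^2$. Then apply (E2), with $p=2$, to the harmonic remainder.

Now apply Itô's formula to $u(\cdot+te_n)$ and let $t\to0$. The boundary term vanishes by the Cauchy–Schwarz inequality, and (5) follows.

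For general $v_0$, start instead when $Y$ first reaches distance $\epsilon'$ from the boundary, or at $v_1$ if that is earlier. As $\epsilon'\to0$, these times decrease to a stopping time $v_*$, and (5) holds on $[v_*,v_1]$. If $v_*>v_0$, then $Y$ lies on the boundary throughout $[v_0,v_*]$.

Let $\varphi_t$ be the mollification of $\varphi$ at scale $t$, and put $h(y)=(y_n-\varphi_t(y')+t)^2$. On the boundary,
$$
0\le h\le4t^2,\qquad\Delta h\ge2-C\lambda\ge1,\qquad\nabla h\cdot(-g,1)\ge0 .
$$
Itô's formula gives $\mathbb E[\Theta_{v_*}-\Theta_{v_0}]\le4t^2$ for all small $t$. Hence $\Theta$ and $M$ are constant on $[v_0,v_*]$. A nonzero increment of $P$ is nearly vertical and would take $Y$ off the graph, so $P$ is constant too. This proves (5).

**Step 4: the remaining points are not hit.** At interior points, (5) is Itô's formula. A finite covering shows that $N$ is a martingale until $Y$ hits any given closed neighborhood of $S$. It remains to show that $Y$ does not hit $S$.

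Flatten and reflect as in (E1). By Step 1, $S$ has zero $H^1$ capacity in $\mathbb R^n$ (Evans and Gariepy, 1992, Section 4.7; for $n=2$, the set $S$ is finite). Let $S^i$ be neighborhoods shrinking to $S$, each a finite union of closed balls centered on $S$. Let $h_i$ be the equilibrium potential of $S^i$ for the reflected operator, in a large ball centered on the flattened boundary.

The function $h_i$ is continuous and even, takes values in $[0,1]$, and equals $1$ on $S^i$. Its energy tends to zero, so $h_i(Y_0)\to0$ by (E1). In the unflattened coordinates it is a Neumann solution of $\Delta h_i=0$ off $S^i$, so Step 3 applies to it. Hence $\mathbb P(Y\text{ hits }S^i)\le h_i(Y_0)\to0$. ∎

## 5 Leaving the Boundary

We remove the restriction on the starting point by induction over scales. Let $\tau_\rho=\min\{k:\delta(X_k)\ge\rho\}$, and define
$$
\mathcal D(\rho)=\sup_{x\in K}\mathbb E_x\Big[\max_{k\le\tau_\rho}|X_k-x|+\sqrt{\eta\tau_\rho}\Big].
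$$
The cost inside the expectation is subadditive under concatenation of paths.

**Lemma 11.** *If $K$ is tame, there is $\rho_0>0$ such that $\mathcal D(\rho)\le C\rho$ for $s\le\rho\le\rho_0$.*

*Proof.* Fix any $A\ge1$. By the interior cone condition, a single step reaches $\{\delta\ge As\}$ with probability at least $c(A)$. Therefore
$$
\mathcal D(As)\le C(A)s. \tag{7}
$$

Next we build a barrier. Let $z\in\partial K$ and let $r$ be small. Let $U\subset B(z,r/2)$ be the preimage, under flattening, of a ball of radius $c_1r$ about the image of $z$. Let $F_0\ge0$ be a smooth bump of height $r^{-2}$, supported on a ball of radius $c_2r$ in $U\cap K\cap\{\delta\ge c_2r\}$.

Let $u$ be the Neumann solution of $\Delta u=-F_0$ in $U$ that vanishes on $K\setminus U$. By (E1), for small $c_2$ and some $\alpha\in(0,1]$,
$$
0\le u\le C\big(\operatorname{dist}(\cdot,U^c)/r\big)^\alpha,\qquad u\ge c\ \text{ on }K\cap B(z,c_2r).
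$$

Start from $x\in B(z,c_2r)$ with $\delta(x)\ge\epsilon r$. Let $\tau$ be the first time that $\delta(X_k)\ge c_2r$ or $B(X_k,\epsilon r)\not\subset U$. If $r/s$ and $1/r$ are large in terms of $\epsilon$, Proposition 10 gives
$$
c\le C\,\mathbb P_x(\delta(X_\tau)\ge c_2r)+C\epsilon^\alpha .
$$
So there is $c_0>0$, independent of small $\epsilon$, with the following property. From any $x$ with $\epsilon r\le\delta(x)<c_0r$, the chain reaches $\{\delta\ge c_0r\}$ by its exit time from $B(x,r)$ with probability at least $c_0$.

Fix such an $\epsilon\le c_0^2/2$. From an arbitrary point, wait until $\delta\ge\epsilon r$, and then make the attempt just described. By Lemma 5, each round has expected cost at most $\mathcal D(\epsilon r)+Cr$. The expected number of rounds is at most $1/c_0$. Hence
$$
\frac{\mathcal D(c_0r)}{c_0r}\le\frac12\cdot\frac{\mathcal D(\epsilon r)}{\epsilon r}+C.
$$
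Iterating down to the scale covered by (7) proves the lemma. ∎

**Proof of Lemma 6.** Let $\tau'=\tau\wedge\tau_{\epsilon'r}$, where $\epsilon'r\ge s$. By Lemma 11, both $|X_{\tau'}-x|/r$ and $\eta\tau'/r^2$ tend to zero in probability as $\epsilon'\to0$, uniformly in the other parameters. The second quantity is bounded in $L^2$ by Lemma 5. Since $u$ is bounded, and is uniformly Hölder at scale $r$ near $x$, we can fix $\epsilon'$ so that $|D_x(u,F,\tau')|\le\epsilon/2$.

On $\{\tau'<\tau\}$, apply Proposition 10 from $X_{\tau'}$, with radius $4r$ and $U=B(x,3r)$. For large $A$, it bounds the remaining error by $\epsilon/2$.

For the duration, fix a small $\epsilon'$ independently of $\epsilon$. Lemma 11 gives $\mathbb P_x(\tau'<\tau,\ |X_{\tau'}-x|\le r/2)\ge1/2$. From $X_{\tau'}$, no projection occurs until the summed increments reach length $\epsilon'r$. By Kolmogorov's inequality, this takes at least $cr^2/\eta$ steps with probability at least $1/2$. ∎

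**Proof of Lemma 7.** First take $f=0$. By Lemma 11, the chain reaches $\{\delta\ge\rho_0\}$ within $C_2/\eta$ steps with probability at least $1/2$. It then agrees with a sampled Brownian motion for as long as that motion stays in $\Omega$. The Dirichlet heat kernel is continuous and positive. So for $m=\lceil(C_2+1)/\eta\rceil$ and a fixed interior ball $B$,
$$
\mathbb P^0_x(X_m\in\cdot)\ge c\operatorname{Unif}(B)\qquad(x\in K).
$$
For any Borel set $E$, one of $E$ and $E^c$ contains half of $B$. By Lemma 5(b), that set has probability at least $c'$ for the actual algorithm, from every starting point. Thus $|\mathbb P_x(X_m\in E)-\mathbb P_y(X_m\in E)|\le1-c'$ for all $x,y$, and iteration gives the result. ∎

## 6 Bounding the Stationary Law

### 6.1 Summing the Local Errors

Say that $x$ has *level* $R$ if $\delta(x)\le R$. Say that it has level $r\in\{2R,4R,\dots\}$ if $r/2<\delta(x)\le r$. Sums over $r$ below run over these levels, up to $2\operatorname{diam}K$.

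Split the trajectory into blocks. A block starting at a point $x$ of level $R$ ends on exit from $B(x,R)$. Every other block is a single step. Let $d(x)$ be the error $D_x(u,F,\cdot)$ of the block starting at $x$.

**Lemma 12.** *Let $u$ and $F$ be bounded. Suppose that for every $x$ of level $r$ and every $z\in\partial K\cap B(x,2r)$,*
$$
|d(x)|\le R\,k_R(z)\quad\text{if }r=R,\qquad|d(x)|\le\frac\eta r\,k_r(z)\quad\text{if }r>R,
$$
*where $k_r\ge0$. Then $\big|\int F\,d\pi_\eta\big|\le C\sum_r\|k_r\|_{q'}\|\varrho_{3r}\|_q$.*

*Proof.* Put $H(y)=C\sum_rr^{-n}\int_{\partial K\cap B(y,3r)}k_r\,d\sigma$. A point $x$ of level $r$ satisfies $\sigma(B(x,2r))\ge cr^{n-1}$. So for large $C$, a one-step block has $|d(x)|\le\eta H(x)$.

For a block of level $R$, the function $H$ exceeds a large multiple of $|d(x)|/R^2$ throughout $B(x,R)$. Its expected length is at least $cR^2/\eta$ by Lemma 6. In both cases, $|d(x)|$ is at most the expected sum of $\eta H(X_k)$ over the block.

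Start in $\pi_\eta$ and sum over the blocks that begin before time $m$. The $u$ terms telescope. By Lemma 5, the last block overshoots $m$ by an expected amount bounded independently of $m$. Dividing by $\eta m$ and letting $m\to\infty$ gives $|\int F\,d\pi_\eta|\le\int H\,d\pi_\eta$. Fubini's theorem and Hölder's inequality finish the proof. ∎

A block contains an increment with $|\xi_k|>R/4$ with probability smaller than any power of $\eta$. All quantities below are bounded by fixed powers of $1/\eta$, so these events contribute at most $\eta^3$. In particular, for $x$ of level $r>R$ and $\alpha\in(0,1]$, Taylor's formula gives
$$
\big|\mathbb E_xu(X_1)-u(x)-\eta(\Delta u-\nabla\bar f\cdot\nabla u)(x)\big|
\le C\eta\big(\eta|\nabla^2u(x)|+s^\alpha[\nabla^2u]_{\alpha,B(x,r/8)}\big)+\eta^3, \tag{8}
$$
where $[\cdot]_\alpha$ is the Hölder seminorm.

### 6.2 Proof of Lemma 8

Let $\mathcal A=\sup_{t\ge R}\|\varrho_t\|_q$, which is finite. Fix a small $t_0$. For $t\ge t_0$ we have $\|\varrho_t\|_q\le Ct_0^{-n}$, so consider $R\le t\le t_0$.

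Take a maximal $t$-separated set $\{z_i\}\subset\partial K$. By duality, there are $g_i\ge0$ with $\sum_it^{n-1}g_i^{q'}=1$ and
$$
\|\varrho_t\|_q\le\frac Ct\sum_ig_i\,\pi_\eta(B(z_i,2t)).
$$

Choose $y_i\in B(z_i,t)$ with $\operatorname{dist}(y_i,K)\ge ct$. Let $\zeta$ be a $C^3$ function equal to $(4-|x|)_+^m$ for $|x|\ge c$. For a large fixed $m$, we have $\Delta\zeta\ge\mathbf 1_{\{|x|\le3\}}$ on $\{|x|\ge c\}$. Put
$$
u_1(x)=t\sum_ig_i\,\zeta\big((x-y_i)/t\big),\qquad F=\Delta u_1-\bar F,\qquad\bar F=\operatorname*{avg}_\Omega\Delta u_1 .
$$
Then $0\le\bar F\le C$ and $\|\varrho_t\|_q\le C(1+|\int F\,d\pi_\eta|)$.

Let $u$ be a Neumann solution of $\Delta u=F$ on all of $K$. It equals $u_1-\bar F|x|^2/(2n)+h$, where $h$ is harmonic and its Neumann data have $L^{q'}$ norm at most $C$. We may assume that $q\ge2$. By (E2),
$$
\mathcal M(z)=1+\mathcal N\nabla h(z)+\sum_{|z_i-z|\le Ct}g_i\qquad\text{satisfies}\qquad\|\mathcal M\|_{q'}\le C.
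$$

If $x$ has level $r>R$ and $z\in\partial K\cap B(x,2r)$, then $|\nabla^iu|\le Cr^{1-i}\mathcal M(z)$ on $B(x,r/8)$ for $i=1,2,3$. So (8) allows $k_r=C(r+s/r)\mathcal M$.

At level $R$, put $\mathcal M_R(z)=\mathcal M(z)+\operatorname{avg}_{\Omega\cap B(z,CR)}|\nabla u|$. Since $\mathcal N\nabla u\le C\mathcal M$, Jensen's inequality and Fubini's theorem give $\|\mathcal M_R\|_{q'}\le C$.

By (2), the pair $(u-u(x),F)/(CR\mathcal M_R(z))$ is an $R$-pair in $B(x,3R)$, once its first component is set to zero outside that ball. This truncation matters only for the negligible increments above. For any $\epsilon>0$ and small $\eta$, Lemma 6 therefore allows $k_R=C\epsilon\mathcal M_R$.

Apply Lemma 12, using the trivial bound on $\varrho_{3r}$ when $r\ge t_0$. Taking the supremum over $t$ gives
$$
\mathcal A\le C(\epsilon+t_0+s/R)\,\mathcal A+C(t_0),
$$
where the first constant is independent of $\epsilon$ and $t_0$. Since $s/R\to0$, the first term can be absorbed on the left. ∎

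### 6.3 Proof of Lemma 9

Let $F$ be $1$-Lipschitz with $\int F\,d\pi=0$. We bound $|\int F\,d\pi_\eta|$ uniformly in $F$. The Poincaré inequality and (E1) give a Neumann solution of
$$
\Delta u-\nabla\bar f\cdot\nabla u=F,\qquad\|u\|_{H^1}+\|u\|_\infty\le C.
$$

**The gradient near the boundary.** For $2\le p<p_*$, we claim that
$$
\int_{\Omega\cap\{\delta\le t\}}|\nabla u|^p\le Ct. \tag{9}
$$
Suppose that $\nabla u\in L^p(\Omega)$. Then $u$ is the sum of a Newtonian potential in $W^{2,p}$ and a harmonic function with Neumann data in $L^p$. The trace theorem on translates of the boundary and (E2) give (9).

The Sobolev embedding and the standard bound $\|v\|_{L^{pn/(n-1)}(\Omega)}\le C\|\mathcal Nv\|_p$ also give $\nabla u\in L^{pn/(n-1)}(\Omega)$. Starting from $p=2$, finitely many repetitions prove the claim.

Put $m(z,t)=1+(\operatorname{avg}_{\Omega\cap B(z,t)}|\nabla u|^2)^{1/2}$. By (9), $\|m(\cdot,t)\|_p\le C$.

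**Approximation by affine functions.** We use Campanato's comparison method. Define
$$
\mathcal E(z,t)=t\,m(z,t)+\min_{v\in\mathbb R^n}\Big[\Big(\operatorname*{avg}_{\Omega\cap B(z,t)}|\nabla u-v|^2\Big)^{1/2}+\operatorname*{ess\,sup}_{\partial K\cap B(z,t)}|v\cdot\nu|\Big].
$$
A minimizer satisfies $|v|\le2m(z,t)$. For small $\rho$ and $t$, we claim that
$$
\mathcal E(z,\rho t)\le C\rho\,\mathcal E(z,t)+C_\rho\big(\theta(z,t)+t\big)m(z,t). \tag{10}
$$
If $\theta=\theta(z,t)$ exceeds a small constant, this follows by taking $v=0$.

Otherwise, the boundary in $B(z,ct)$ is a graph with Lipschitz constant $C\theta$ in suitably rotated coordinates. Flatten it, and let $\tilde u$ be the transformed function on a half-ball centered at $0$. Let $h$ be harmonic there, with zero Neumann data on the flat side and with $h=\tilde u$ on the curved side. Testing both equations with $\tilde u-h$ gives
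$$
\big(\operatorname{avg}|\nabla\tilde u-\nabla h|^2\big)^{1/2}\le C(\theta+t)m .
$$

Let $v$ be a minimizer for $\mathcal E(z,t)$, and let $v_T$ be its horizontal part. Then $|v-v_T|\le\mathcal E(z,t)+C\theta m$. The function $h-v_T\cdot x$ has an even harmonic extension. So on $B(0,2\rho t)$,
$$
|\nabla h-\nabla h(0)|\le C\rho\big(\mathcal E(z,t)+(\theta+t)m\big).
$$
The vector $\nabla h(0)$ is horizontal, so $|\nabla h(0)\cdot\nu|\le C\theta m$. Using it as a competitor for $\mathcal E(z,\rho t)$ proves (10).

Take $q$ large and define $p_1$ by $1/p_1=1-1/p-1/q$. Hölder's inequality gives
$$
\|\mathcal E(\cdot,\rho t)\|_{q'}\le C\rho\|\mathcal E(\cdot,t)\|_{q'}+C_\rho\big(\|\theta(\cdot,t)\|_{p_1}+t\big).
$$
For tame $K$ we have $\|\theta(\cdot,t)\|_{p_1}\to0$, and hence $\|\mathcal E(\cdot,t)\|_{q'}\to0$.

For $b$-tame $K$, choose $p$ and $q$ so that $\kappa<1/p_1$. Then $\sigma(\theta(\cdot,t)>\lambda)\le C(t\lambda^{-b})^{\kappa p_1}$. Since $b\kappa<1$, integration gives $\|\theta(\cdot,t)\|_{p_1}\le Ct^\kappa$. Choosing $\rho$ with $C\rho\le\rho^\kappa/2$ yields
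$$
\|\mathcal E(\cdot,t)\|_{q'}\le Ct^\kappa. \tag{11}
$$

**The block errors.** Let $x$ have level $r$, with $r$ below a small constant, and let $z\in\partial K\cap B(x,2r)$. Write $\mathcal E=\mathcal E(z,Cr)$, and let $v$ be its minimizer. By (2), the oscillation of $y\mapsto u(y)-v\cdot y$ on $K\cap B(x,3r)$ is at most $Cr\mathcal E$.

Suppose that $r>R$. The interior Schauder estimate for this difference gives, for $\alpha<1$,
$$
r|\nabla^2u(x)|+r^{1+\alpha}[\nabla^2u]_{\alpha,B(x,r/8)}\le C\mathcal E .
$$
So (8) allows $k_r=C(s/r)^\alpha\mathcal E(\cdot,Cr)$. For levels above the small constant, it allows $k_r=Cs^\alpha$.

Suppose that $r=R$. Apart from the negligible increments, (4) gives $|v\cdot J_k|\le C\mathcal E|J_k|$. Lemma 5 then gives
$$
|\mathbb E_x\,v\cdot(X_\tau-x)|\le C|v|R^2+CR\mathcal E\le CR\mathcal E .
$$
The $F$ term is $O(R^2)$, so we may take $k_R=C\mathcal E(\cdot,CR)$.

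Lemmas 8 and 12 now give
$$
\Big|\int F\,d\pi_\eta\Big|\le C\|\mathcal E(\cdot,CR)\|_{q'}+C\sum_{R<r\le c}(s/r)^\alpha\|\mathcal E(\cdot,Cr)\|_{q'}+Cs^\alpha .
$$
The right side tends to zero. Under (11), choosing $\alpha\in(\kappa,1)$ bounds it by $CR^\kappa$. Kantorovich duality completes the proof. ∎

## 7 A Lipschitz Domain That Traps the Algorithm

The construction has three stages. Projection onto an asymmetric periodic set produces a drift. Fins arranged in that pattern turn a flat wall into a conveyor. Two such walls then hold the chain in a narrow groove, which closes up into a circle so that the chain cannot leave at an end.

### 7.1 A One-Dimensional Ratchet

**Lemma 13.** *For arbitrarily small $h>0$ there are a closed $h$-periodic set $S\subset\mathbb R$, a number $v>0$ and a continuous $h$-periodic function $\chi$ with the following property. If $w$ is standard Gaussian and $t^+=\Pi_S(t+w)$, then*
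$$
\mathbb E[t^++\chi(t^+)]=t+\chi(t)+v\qquad(t\in\mathbb R).
$$

*Proof.* By scaling, we may use period $2\pi$ and a large noise variance $\varsigma^2$. Remove the intervals $(0,\pi)$ and $(\pi,3\pi/2)$ from each period. Their half-lengths are $a_1=\pi/2$ and $a_2=\pi/4$. Their centers are $m_1=\pi/2$ and $m_2=5\pi/4$. Put
$$
\vartheta=e^{-\varsigma^2/2},\qquad A_i=a_i-\sin a_i,\qquad B_i=a_i\cos a_i-\sin a_i .
$$

The wrapped Gaussian density is $(2\pi)^{-1}(1+2\vartheta\cos(y-t)+O(\vartheta^4))$. Integrating $\Pi_Sy-y$ against it gives the mean displacement
$$
\mu(t)=\frac{2\vartheta}\pi\sum_iA_i\sin(t-m_i)+O(\vartheta^4).
$$
The stationary law modulo $2\pi$ is within $O(\vartheta)$ of the projected uniform law in total variation. Moreover,
$$
\int_0^{2\pi}\sin(\Pi_Sy-m_i)\,dy=2\sum_jB_j\sin(m_j-m_i).
$$
So the stationary mean of $\mu$ is
$$
v=\frac{2\vartheta}{\pi^2}(A_1B_2-A_2B_1)\sin\frac{3\pi}4+O(\vartheta^2).
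$$
Here
$$
A_1B_2-A_2B_1=\frac{(\pi/2-1)(\pi/4-1)-1}{\sqrt2}+\frac\pi4=-0.0083\ldots
$$
Thus $v\ne0$ for large $\varsigma$. Replacing $S$ by $-S$ makes it positive.

Let $P$ be the transition operator. The series $\chi=\sum_{k\ge0}(P^k\mu-v)$ converges uniformly and satisfies $\chi-P\chi=\mu-v$, as required. ∎

### 7.2 A Wall That Acts as a Conveyor

In the $(t,z)$ plane, consider the comb $\mathcal C=\{z\ge0\}\cup(S\times[-M,0])$.

**Lemma 14.** *We can choose $S$, $M$, $B>0$ and a continuous function $\psi(t,z)$, periodic in $t$ and equal to $B\log(1+e^{-z})$ for $z\ge0$, with the following property. For each $\Lambda\le3$, the function $W=t-\Lambda z+\psi$ satisfies*
$$
\mathbb EW(\Pi_{\mathcal C}(y+w))-W(y)\ge e^{-|z|}\qquad(y=(t,z)\in\mathcal C),
$$
*where $w$ is a standard Gaussian vector.*

*Proof.* Take $h\le1\le M$, and write $(t',z')=y+w$. If $z'\le-h$, its projection is $(\Pi_St',\max\{z',-M\})$. If $-h<z'<0$, the projection moves it by at most $h$. Projection never decreases the second coordinate, so it suffices to treat $\Lambda=B$ for some $B\ge3$.

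Let $\zeta(z)$ be a continuous cutoff equal to $1$ for $z\le-1$ and to $0$ for $z\ge0$. Set
$$
W=t+\chi(t)\zeta(z)+g(z),\qquad g(z)=-Bz+B\log(1+e^{-z})-\frac v4\min\{z,0\}^2 .
$$
By Lemma 13 and the Gaussian tail bound, the mean increment of $t+\chi\zeta$ is at least $v\mathbf 1_{\{z<0\}}-C_Se^{-|z|}$, where $C_S$ depends only on $S$.

We have $g''\ge\frac B4e^{-|z|}-\frac v2\mathbf 1_{\{z<0\}}$. Itô's formula therefore gives
$$
\mathbb Eg(z')-g(z)\ge(c_1B-C_S)e^{-|z|}-\frac v4\mathbf 1_{\{z<0\}},
$$
with an absolute constant $c_1>0$.

Take $M=\max\{1,4B/v\}$. Then $g'\ge0$ on $(-\infty,-M]$, so projection at the bottom cannot decrease $g$. Since $g'\ge-2B$ everywhere, projection from $-h<z'<0$ costs at most $C_3Bh^2e^{-|z|}$ on average, with $C_3$ absolute.

The total mean increment is at least $(c_1B-C_3Bh^2-2C_S)e^{-|z|}$. Choose $h$ small, and then choose $B$ large. ∎

### 7.3 The Domain

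For $y\in\mathbb R^3$, put
$$
z_\pm=\frac{y_2\mp3y_1}{\sqrt{10}},\qquad t_\pm=\frac{3y_3-3y_2\mp y_1}{\sqrt{19}},\qquad\mathbf e=(0,1,1).
$$
For each sign, $t_\pm$ and $z_\pm$ are orthonormal coordinates. Along $\mathbf e$, both $t_\pm$ are constant and both $z_\pm$ increase. So the wedge with fins,
$$
Q_0=\{z_-\ge0,\ (t_+,z_+)\in\mathcal C\}\cup\{z_+\ge0,\ (t_-,z_-)\in\mathcal C\},
$$
is closed under adding positive multiples of $\mathbf e$.

Let $\mathcal V=\{\rho(\mathbf e+\epsilon d):\rho\ge0,\ |d|\le1\}$, where the small number $\epsilon$ is fixed below, and let $Q=Q_0+\mathcal V$. This closed set lies in $\{z_\pm\ge-M\}$ and within distance $C\epsilon$ of $Q_0$. It has period $h_1=\sqrt{19}\,h/3$ in $y_3$.

Use cylindrical coordinates $(\rho,\phi,x_3)$, and define
$$
r_j=j^{-3},\qquad\lambda_j=\frac{2\pi}{h_1\lceil e^{\sqrt j}\rceil},\qquad y^j(x)=\frac{(x_3-1/j,\ 1+r_j-\rho,\ \phi)}{\lambda_j}.
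$$
The $j$th groove is $Q_j=\{x:\rho\ge1,\ y^j(x)\in Q\}$, which is well defined by periodicity. For large $j$, it lies within $2r_j$ of the circle $\{\rho=1,\ x_3=1/j\}$. Neighboring circles are about $j^{-2}$ apart. For a large $j_0$, set
$$
K=\{\rho\le1,\ |x_3|\le1\}\cup\bigcup_{j\ge j_0}Q_j .
$$

This set is compact and has connected interior. Near the grooves and their limiting circle, in the coordinates $(x_3,1-\rho,\phi)$, it is a union of sets closed under adding $\mathcal V$. It is therefore a Lipschitz epigraph in the direction $\mathbf e$. A smooth change of coordinates preserves this cone condition locally, so $K$ is Lipschitz.

### 7.4 A Lyapunov Function in the Groove

Given a small $\eta$, choose $j$ with $\lambda_{j+1}<\sqrt{2\eta}\le\lambda_j$. Then $j\le C\log^2(1/\eta)$ and $\sqrt{2\eta}/\lambda_j\to1$.

In this subsection, lengths are measured in units of $\lambda_j$, and $y=y^j(x)$. The Gaussian step has variance $1+o(1)$, the gradient step has size $O(\lambda_j)$, and the groove has depth $H=r_j/\lambda_j$. Put
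$$
\Phi=y_2^3-4y_2y_1^2,\qquad V=\Phi-\kappa y_2^2\big(\psi(t_+,z_+)+\psi(t_-,z_-)\big),\qquad\kappa=5/\sqrt{19}.
$$
On $Q$ we have $|y_1|\le y_2/3+C$, and $\psi$ is bounded. Hence
$$
\tfrac12y_2^3-C\le V\le2y_2^3+C. \tag{12}
$$

Let $\bar V=\min\{V,H^3/20\}$ on $Q_j$, and let $\bar V=H^3/20$ on the rest of $K$. By (12), $\bar V$ is below its cap only where $y_2\le H/2$. At such a point $x$,
$$
|\bar V(\tilde x)-\bar V(x)|\le C(1+|y_2|+|\tilde x-x|)^2(1+|\tilde x-x|)\qquad(\tilde x\in K). \tag{13}
$$

**Lemma 15.** *If $\epsilon$ is small enough, then for every loss and all sufficiently small $\eta$, we have $\mathbb E_x\bar V(X_1)-\bar V(x)\le C$ on $K$.*

*Proof.* The mean increment is non-positive where $\bar V$ equals its cap. By (13), it is bounded where $y_2$ is bounded. It remains to treat points with $\bar V=V$ and with $y_2\le H/2$ large. Let $z=\min\{z_+,z_-\}$.

*Far from the walls.* Inside the wedge, $V$ is a smooth function of $(y_1,y_2)$ with $|\nabla V|\le Cy_2^2$. The Laplacian acts on such functions as $\partial_1^2+\partial_2^2-(\lambda_j/\rho)\partial_2$. We have $(\partial_1^2+\partial_2^2)\Phi=-2y_2$ and $\lambda_jy_2\le r_j\to0$. The formula for $\psi$ on $\{z\ge0\}$ then gives, for large $y_2$,
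$$
\Delta V\le-y_2-cy_2^2e^{-z}.
$$

Given the data, realize one step as a Brownian motion with constant drift. Apply Itô's formula until it leaves $B(x,z/2)$. The drift contributes $O(\lambda_jy_2^2)=o(y_2)$, and (13) controls the event that the ball is left. The mean increment is therefore at most
$$
y_2^2\big(Ce^{-cz^2}-ce^{-2z}\big).
$$
This is negative for $z\ge z_0$, where $z_0$ does not depend on $\epsilon$.

*Near a wall.* We claim that the mean increment is also non-positive for $z\le z_0$, provided that $\epsilon$, $\eta$, $1/y_2$ and the size of the gradient step are small enough. Otherwise there is a sequence of counterexamples along which all four tend to zero. By symmetry, assume that $z_+\le z_0$.

The coordinates $y^j$ are asymptotically isometric on bounded neighborhoods of $x$. After rigid motions and passage to a subsequence, $K$ converges locally in Hausdorff distance to $\mathcal C\times\mathbb R$, and $x$ converges to a point $x_*$ of that set. The nearest-point maps converge wherever the limiting nearest point is unique, hence almost everywhere.

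On the wall $y_1=y_2/3$ we have $\nabla\Phi=(-\tfrac83,\tfrac{23}9,0)\,y_2^2$. Thus
$$
\partial_{t_+}\Phi=-\kappa y_2^2,\qquad\partial_{z_+}\Phi=\Lambda\kappa y_2^2,\qquad\Lambda=\frac{19\sqrt{19}}{9\sqrt{10}}<3 .
$$
It follows that $(V-V(x))/(\kappa y_2(x)^2)$ converges locally uniformly to $W(x_*)-W$, plus a linear function of the increment in the free coordinate. That increment has mean zero.

Since $\bar V\le V$ near $x$, (13) and dominated convergence apply. By Lemma 14, the normalized mean increments have a strictly negative upper limit. This is a contradiction. ∎

### 7.5 Proof of Theorem 3

Let $E=Q_j\cap\{y_2\le H/6\}$. By (12), $\bar V\le H^3/100$ on $E$, and $\bar V\ge-C$ everywhere. By Lemma 15, $\bar V(X_k)-Ck$ is a supermartingale. Optional stopping shows that, from $E$, the chain stays in $Q_j$ for
$$
N=\lfloor cH^3\rfloor\ge c'r_j^3\eta^{-3/2}
$$
steps with probability at least $1/2$. For small $\eta$, this groove is disjoint from $Z$.

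In the original units, $E$ contains a ball of radius $cr_j$ at distance at least $cr_j$ from $\partial K$. A Lipschitz domain connects $Z$ to this ball by a Harnack chain of length $O(\log(1/r_j))$. So the Dirichlet heat kernel between them is at least $cr_j^C$ at times in $[1,2]$. By Lemma 5(b), the algorithm moves from any point of $Z$ into $E$ in $m=\lceil1/\eta\rceil$ steps with probability at least $cr_j^{C}$, for a larger $C$.

Each visit to $Z$ is therefore followed, with probability at least $cr_j^C$, by capture within $m$ steps and confinement for $N$ steps. The expected number of visits to $Z$ in any $N$ consecutive steps is at most $Cmr_j^{-C}$. Hence
$$
\frac1T\sum_{k<T}\mathbb P(X_k\in Z)\le Cmr_j^{-C}\Big(\frac1N+\frac1T\Big).
$$
Since $1/r_j\le C\log^6(1/\eta)$, this is the stated bound. Starting in $\pi_\eta$ and letting $T\to\infty$ gives $\pi_\eta(Z)\to0$. The test function $\delta$ gives the bound on $W_1$.

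For $n>3$, use $K\times[-1,1]^{n-3}$. Projection acts separately on the factors, and the proof used only the tail bounds on the gradient step. ∎

## 8 Conclusions and Future Work

Projected stochastic gradient Langevin algorithms converge on a broad class of non-convex sets with corners, at a rate better than $T^{-1/4}$ when the set is Lipschitz and semialgebraic. They can nevertheless fail completely on a Lipschitz domain, where reflected Brownian motion and reversible walks behave correctly.

Several questions remain. The constants in Theorem 1 come from a compactness argument, so their dependence on the dimension and the temperature is not explicit. We have not shown that the exponent in (3) is optimal. The trap uses a third dimension to carry the chain along the groove, and we do not know whether the algorithm converges on every planar Lipschitz domain.

## Appendix A. Proof of Lemma 5

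(a) For small $r_0$, the ball either misses $\partial K$ or lies in a chart. By (4), every push landing in the ball satisfies $J_k\cdot e_n\ge c|J_k|$.

In any $\lceil r^2/\eta\rceil$ consecutive steps, $\sum\xi_k\cdot e_n>2r$ with conditional probability at least $c$. On that event the chain must leave the ball. Hence $\eta\tau/r^2$ has an exponential tail.

Doob's inequality then gives $\mathbb E\max_{k\le\tau}|\sum_{i<k}\xi_i|^2\le Cr^2$. Finally,
$$
c\sum_{k<\tau-1}|J_k|\le2r+\Big|\sum_{k<\tau-1}\xi_k\Big|,\qquad|J_{\tau-1}|\le|\xi_{\tau-1}|.
$$
These bounds control the pushes and the displacement.

(b) Consider the likelihood ratio of $\mathbb P^0$ with respect to $\mathbb P$ for the variables $(\omega_i,\xi_i)_{i<k}$. It is a product of Gaussian likelihood ratios. Given the past, each factor has second moment $\mathbb E\exp(\eta|\nabla_xf(X_i,\omega_i)|^2/2)\le e^{C\eta}$. The Cauchy–Schwarz inequality gives the claim. ∎

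## Appendix B. Proof of Proposition 2

For a $C^1$ domain, the set in (1) is empty when $t$ is below some $t_\lambda>0$. Otherwise its measure is at most $Cr^{n-1}\le Ct_\lambda^{-1}tr^{n-2}$. For a $C^{1,\alpha}$ domain, we may take $t_\lambda=c\lambda^{1/\alpha}$.

For the remaining cases, it suffices to prove (1) in charts, with $\theta$ replaced by the oscillation of $\nabla\varphi$.

Let $g$ be convex and Lipschitz on $\mathbb R^{n-1}$, so that $\Delta g$ is a positive measure. Subtract a supporting affine function at $y$. Convexity and the divergence theorem then give
$$
\operatorname*{osc}_{B(y,t)}\nabla g\le\frac Ct\operatorname*{avg}_{\partial B(y,4t)}g\le Ct^{2-n}\Delta g(B(y,4t)).
$$
Also $\Delta g(B(z,5r))\le Cr^{n-2}$. So the integral of the oscillation over $y\in B(z,r)$ is at most $Ctr^{n-2}$. This bound passes to differences of convex functions, and Markov's inequality gives $1$-tameness.

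A semialgebraic $\varphi$ is $C^1$ outside a closed semialgebraic set $\Sigma$ of dimension at most $n-2$. Choose a grid of levels with spacing $c\lambda$ and a generic offset. The corresponding $O(1/\lambda)$ level sets of the partial derivatives of $\varphi$ have dimension at most $n-2$ and uniformly bounded complexity.

Any ball on which $\nabla\varphi$ oscillates by more than $\lambda$ meets $\Sigma$ or one of these level sets. Inside a ball of radius $2r$, each such set can be covered by $C(r/t)^{n-2}$ balls of radius $t$ (Yomdin and Comte, 2004, Chapter 5). Summing their volumes gives (1) with $C_\lambda=C/\lambda$. ∎
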